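\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\bx}{{\bf x}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bB}{{\bf B}}
\newcommand{\one}{{\bf 1}}
\newcommand{\dive}{{\rm div}}
\newcommand{\ep}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{Mean field games with infinitely many major players:\\ uniqueness without monotonicity for rapidly decaying sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
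We study differential games on the torus, with smooth data, bounded controls and independent Brownian noises, in which a major player faces countably many players of sizes $w_k$ and a continuum of mass $\theta=1-\sum_k w_k$. No monotonicity is assumed. We prove that a closed loop Nash equilibrium exists, is unique in law and is the limit of the games with finitely many players, as soon as
$\int_0^1 (\theta+\sum_k\min(s,w_k))^{-1}ds$
exceeds a constant depending only on the data and on the horizon. The integral diverges if $\theta=0$ and the sizes are geometric or Poisson--Dirichlet. The result then holds on every horizon, however small the largest size is. For a two-state game, divergence of the same integral is necessary and sufficient for the finite games to have a continuous limit on every horizon. For diffusions, necessity is left open.
\end{abstract}

\section*{Introduction}

In a mean field game (MFG) with a major player, agents come in two sizes: one of them is felt by everybody, and each of the others is negligible. In this paper we allow all intermediate sizes. We show that a condition on the distribution of the sizes alone forces uniqueness of the Nash equilibrium, and convergence of the games with finitely many players, on any horizon and for costs with no monotonicity.

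Games with a major player go back to Huang \cite{H}. Their closed loop equilibria were defined by Carmona, Wang and Zhu \cite{CW,CZ}, and Lasry and Lions \cite{LL} wrote the associated system of master equations. Cardaliaguet, Cirant and Porretta \cite{CCP1} proved that a classical solution of this system produces an equilibrium and is the limit of the Nash system. This leaves the question of when the limit problem is well posed. It is so in short time \cite{CCP2,MZZ}. On long horizons, Delarue and Mou \cite{DM} and Meynard \cite{Me} require a monotonicity condition together with a large noise for the major player. Some assumption is needed, since even a standard MFG may have several equilibria \cite{BF}; in that generality, the limit theorems for the finite games are statements on subsequences \cite{La,LLF}. The usual way to recover uniqueness without monotonicity is to add a common noise designed for this purpose \cite{BCCD,De,DO}. Here no such noise is added.

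Consider a major player $0$ and $N$ other players with sizes $v_1,\dots,v_N\ge 0$, where $\sum_{k\ge1} v_k=1$. The value functions $u^i=u^i(t,\bx)$, $i=0,\dots,N$, solve the Nash system in $(0,T)\times(\T^d)^{N+1}$:
\begin{equation}\label{Nash}
\left\{\begin{aligned}
&-\partial_t u^i-\sum_{j=0}^N\Delta_{x_j}u^i+H^i(x_i,D_{x_i}u^i,\pi_\bx)+\sum_{j\neq i}D_{x_j}u^i\cdot D_pH^j(x_j,D_{x_j}u^j,\pi_\bx)=0,\\
&u^i(T,\bx)=G^i(x_i,\pi_\bx),\qquad\text{where}\quad \pi_\bx=\Big(x_0,\ \sum_{k=1}^Nv_k\delta_{x_k}\Big).
\end{aligned}\right.
\end{equation}
The players $i\neq0$ share the same data, $H^i=H$ and $G^i=G$, and differ only by their size. We assume that the data are smooth and, as in \cite{CCP1}, that the $D_pH^i$ are bounded and Lipschitz continuous (see Section \ref{sec.not}). For $v_k=1/N$ this is the system of \cite{CCP1}, set on the torus and with each player counted in the empirical measure.

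Let now $N\to\infty$ while the sizes converge to a sequence $w=(w_k)_{k\ge1}$. Every player with $w_k>0$ is a major player of the limit game, and the remaining mass $\theta=1-\sum_kw_k$ forms a continuum of minor players. Populations of this kind were called oceanic by Milnor and Shapley \cite{MS}. We set
\begin{equation}\label{defT}
\psi_w(s)=\theta+\sum_{k\ge1}\min(s,w_k),\qquad \cT(w)=\int_0^1\frac{ds}{\psi_w(s)}\in[1,+\infty].
\end{equation}
Our main result, Theorem \ref{theo.main}, gives a constant $C_T$, independent of the sizes, with the following property. If $\cT(w)>C_TT$, then the limit game has a Nash equilibrium. It is unique in law, even among path dependent and correlated strategies, it is given by Markovian feedbacks, and the solutions of \eqref{Nash} converge to its value functions.

For $w=0$ this is a short time statement. When $\cT(w)=+\infty$, it holds for every horizon and all data in our class, in any dimension. If the sizes are ranked in nonincreasing order, this condition reads
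\begin{equation}\label{series}
\sum_{k\ge1}\frac1{k^2}\log\frac1{R_k}=+\infty,\qquad\text{where } R_k=1-w_1-\dots-w_k .
\end{equation}
It is satisfied by the geometric sizes $w_k=(1-q)q^{k-1}$ for every $q\in(0,1)$, and almost surely by the one-parameter Poisson--Dirichlet sizes, for any value of the parameter. Taking $q$ close to $1$, we see that each game in our class becomes globally well posed once its continuum is broken into suitable, arbitrarily small, atoms.

The proof runs as follows. Suppose that, at some time, the influence of each player $k$ on the others is at most of order $v_k/\sigma$. Then $n=\psi_v(\sigma)/\sigma=\sum_k\min(1,v_k/\sigma)$ is the effective number of major players. We show that the influences grow, backward in time, at a rate at most $Cn$. This gives $|\sigma'|\le C\psi_v(\sigma)$, and \eqref{series} is Osgood's condition for this inequality. The main difficulty is to obtain a rate which is linear in $n$. Estimating the $u^i$ one at a time leads to $n^2$, which misses geometric sizes. We compare instead each $u^i$ with the value $V$ of a fictitious player of size zero, and prove that $\sum_i|u^i-V|^2$ is bounded independently of $N$. The Nash system then becomes a single equation for a bounded function with values in a Hilbert space (Theorem \ref{theo.est}).

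This bound is an analytic form of the principle that few players can be pivotal in the presence of noise, which appears in \cite{AS,FLP} and underlies the entropy argument of Lacker \cite{La}. The passage to the limit uses the energy method of \cite{CDLL,CCP1}. Derivative estimates for large nonsymmetric Nash systems were obtained by Cirant and Redaelli \cite{CR} under semimonotonicity, and Nash systems with infinitely many players were solved in short time by Redaelli \cite{Re}. Poisson--Dirichlet weights also appear in the control problems of Delarue, Martini and Sodini \cite{DMS}, built on the diffusion of \cite{DS}. There the $k$-th particle has volatility $w_k^{-1/2}$, so that Girsanov's theorem removes all bounded drifts at once. Here all players have the same volatility, and this is not possible.

For a continuum of fixed positive mass, or for sizes decaying like a power of $k$, our result covers only a bounded range of horizons. We do not know whether \eqref{series} is necessary for diffusions. It is the exact threshold in a game with two states: see Theorem \ref{theo.two}.

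\section{Notation and assumptions}\label{sec.not}

All players move in the torus $\T^d=\R^d/\Z^d$, whose distance is written $|x-y|$. The environment $\pi=(x_0,m)$ belongs to the compact set $\Pi=\T^d\times\mathcal P(\T^d)$, with the distance ${\bf d}(\pi,\pi')=|x_0-x_0'|+{\bf d}_1(m,m')$, where ${\bf d}_1$ is the Wasserstein distance of order one. We write $D_j$ for $D_{x_j}$. The data $H,H^0:\T^d\times\R^d\times\Pi\to\R$ and $G,G^0:\T^d\times\Pi\to\R$ satisfy the following conditions.
\begin{itemize}
\item[(A1)] $H$ and $H^0$ are convex in $p$. The maps $D_pH$ and $D_pH^0$ are bounded and globally Lipschitz continuous in $(x,p,\pi)$.
\item[(A2)] The data and their derivatives of any order in $(x,p)$ are Lipschitz continuous in $(x,p,\pi)$ on each set where $p$ is bounded.
\item[(A3)] For any $N$ and any sizes $v_1,\dots,v_N$, the data evaluated at $\pi=\pi_\bx$ are $C^\infty$ in $(x,p,\bx)$.
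\end{itemize}
Condition (A3) is only qualitative and plays no role in the constants. An example is $H=\sqrt{1+|p|^2}-b\cdot p-F$, where $b$ and $F$ are arbitrary smooth functions of $(x,x_0,(\rho*m)(x))$ and $\rho$ is a smooth kernel. The running cost $L^i(x,a,\pi)=\sup_p\{-a\cdot p-H^i(x,p,\pi)\}$ is bounded below, is infinite for large $|a|$, and satisfies
\begin{equation}\label{Fenchel}
L^i(x,a,\pi)+H^i(x,p,\pi)+a\cdot p\ge0,\quad\text{with equality if and only if } a=-D_pH^i(x,p,\pi).
\end{equation}

System \eqref{Nash} is semilinear with linear growth in the gradients, and thus has a unique smooth solution \cite{LSU}. We associate with it
$$
\beta^j=D_pH^j(x_j,D_ju^j,\pi_\bx),\qquad \cL=\partial_t+\sum_{j=0}^N\big(\Delta_{x_j}-\beta^j\cdot D_j\big),
$$
and the smooth solution $V=V(t,x,\bx)$ of
\begin{equation}\label{ghost}
\cL V+\Delta_xV=H(x,D_xV,\pi_\bx),\qquad V(T,x,\bx)=G(x,\pi_\bx).
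\end{equation}
This is the value of a player of size zero located at $x$. Indeed, if a player $i$ with $v_i=0$ is added to the game, then by uniqueness the other value functions do not change and $u^i=V(t,x_i,\bx)$. We add such players freely.

A \emph{family of sizes} is a sequence $w=(w_k)_{k\ge1}$ of nonnegative numbers with $\sum_kw_k\le1$. It is \emph{finite} if it has finitely many nonzero terms and their sum is $1$. Finite families are denoted by $v$. We use the convention $v_0=w_0=1$, so that ${\bf d}(\pi_\bx,\pi_{\bx'})\le\sum_{j\ge0}v_j|x_j-x_j'|$. The function $\psi_w$ in \eqref{defT} is concave, $s\le\psi_w(s)\le1$ on $(0,1]$, and $\psi_w(s)/s$ is nonincreasing. We write $v^n\to w$ if $\sup_k|v^n_k-w_k|\to0$. Since $\psi_w(s)=1-\sum_{k\ge1}(w_k-s)_+$, this implies
\begin{equation}\label{psiconv}
\psi_{v^n}(\sigma)\to\psi_w(\sigma)\quad\text{and}\quad\int_\sigma^1\frac{ds}{\psi_{v^n}(s)}\to\int_\sigma^1\frac{ds}{\psi_w(s)}\qquad\text{for all }\sigma\in(0,1].
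\end{equation}

Let us check that, for nonincreasing $w$, condition \eqref{series} is equivalent to $\cT(w)=+\infty$. We have $\psi_w(s)=\inf_{k\ge0}(ks+R_k)$, so both hold if some $R_k$ vanishes. Otherwise the points $s_k=R_k/k$ satisfy $k\le\psi_w(s_k)/s_k\le2k$. Hence $\cT(w)$ is finite if and only if
$$
\sum_{k\ge1}\frac1k\log\frac{s_k}{s_{k+1}}=\sum_{j\ge1}\frac1{j(j+1)}\log\frac{s_1}{s_{j+1}}
$$
is finite, which gives the claim. For Poisson--Dirichlet sizes, the stick-breaking construction \cite{Pi} bounds $R_k$ by a product of $k$ i.i.d.\ variables in $(0,1)$. So $R_k$ decays exponentially and \eqref{series} holds.

\section{Interpretation of the model}

We fix a family of sizes $w$ and label the players of the limit game by $i\in\Z$. Player $0$ is the distinguished major player, player $k\ge1$ has size $w_k$, and the players $i<0$, for whom we set $w_i=0$, make up the continuum. Let $\mathcal M_\theta$ be the set of nonnegative measures of mass $\theta$ on $\T^d$, with the weak topology. An \emph{initial condition} is a pair $(t_0,\bx)\in[0,T)\times(\T^d)^\Z$ such that $\frac\theta J\sum_{j=1}^J\delta_{x_{-j}}$ converges in $\mathcal M_\theta$ as $J\to\infty$.

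\begin{Definition}\label{def.eq}
A Nash equilibrium starting from $(t_0,\bx)$ consists of a filtered probability space satisfying the usual conditions, independent Brownian motions $(B^i)_{i\in\Z}$ of this filtration with $B^i_{t_0}=0$, and bounded progressive controls $(\alpha^i)_{i\in\Z}$, with the following properties.
\begin{enumerate}
\item Let $X^i_t=x_i+\int_{t_0}^t\alpha^i_r\,dr+\sqrt2B^i_t$. There is a continuous adapted process $(\nu_t)$ in $\mathcal M_\theta$ such that $\frac\theta J\sum_{j=1}^J\delta_{X^{-j}_t}\to\nu_t$ in probability for each $t$. We set
$$
m_t=\sum_{k\ge1}w_k\delta_{X^k_t}+\nu_t,\qquad\pi_t=(X^0_t,m_t).
$$
\item For each $i\in\Z$, the control $\alpha^i$ minimizes, among bounded progressive controls $a$, the cost
$$
J^i(a)=\E^{i,a}\Big[\int_{t_0}^TL^i(X^i_t,a_t,\pi_t)\,dt+G^i(X^i_T,\pi_T)\Big],
$$
where $d\P^{i,a}/d\P$ is the stochastic exponential of $2^{-1/2}\int(a_t-\alpha^i_t)\cdot dB^i_t$ at time $T$.
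\end{enumerate}
\end{Definition}

Under $\P^{i,a}$, player $i$ has drift $a$, while all the other controls remain the same functions of the history. So the other players react to the deviation as it shows in the trajectories. This is the closed loop notion of \cite{CW,CCP1}, in a weak formulation similar to that of \cite{DM}. The filtration is arbitrary: strategies may depend on the past of all players and on additional random signals, and no symmetry or regularity is imposed on them. Since $\sum_i|\alpha^i|^2$ is infinite in general, the equilibrium dynamics cannot be reduced to independent Brownian motions by a change of measure.

\begin{Proposition}[Verification]\label{prop.verif}
Assume that property 1 holds. Then property 2 holds if and only if, for each $i$, there are an adapted process $Y^i$, a progressive $P^i\in L^2(dt\otimes d\P)$ and a square integrable martingale $M^i$ such that
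\begin{equation}\label{BSDE}
\left\{\begin{aligned}
&dY^i_t=\big(H^i(X^i_t,P^i_t,\pi_t)+\alpha^i_t\cdot P^i_t\big)dt+dM^i_t,\qquad Y^i_T=G^i(X^i_T,\pi_T),\\
&d\langle M^i,B^i\rangle_t=\sqrt2P^i_t\,dt,\\
&\alpha^i_t=-D_pH^i(X^i_t,P^i_t,\pi_t)\qquad dt\otimes d\P\text{-a.e.}
\end{aligned}\right.
\end{equation}
In this case $J^i(\alpha^i)=\E[Y^i_{t_0}]$.
\end{Proposition}

\begin{proof}
The first two lines form a backward equation whose driver is Lipschitz continuous in $P^i$. It has a unique solution by the usual fixed point argument, with the Kunita--Watanabe decomposition in place of martingale representation (see \cite[Chapter 1]{CD}). The process $M^i-\int(a-\alpha^i)\cdot P^i\,dt$ is a local martingale under $\P^{i,a}$, and a true one because the density is in $L^2$. Therefore
$$
J^i(a)=\E[Y^i_{t_0}]+\E^{i,a}\int_{t_0}^T\big(L^i(X^i_t,a_t,\pi_t)+H^i(X^i_t,P^i_t,\pi_t)+a_t\cdot P^i_t\big)dt .
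$$
By \eqref{Fenchel}, the only minimizer is the bounded control $a=-D_pH^i(X^i,P^i,\pi)$.
\end{proof}

In a finite game, let $\bX$ solve $dX^i_t=-\beta^i(t,\bX_t)dt+\sqrt2dB^i_t$. By It\^o's formula, \eqref{BSDE} holds with $Y^i_t=u^i(t,\bX_t)$ and $P^i_t=D_iu^i(t,\bX_t)$.

\section{Estimates on the Nash system}

\begin{Theorem}\label{theo.est}
Assume {\rm (A1)--(A3)}. There is a constant $C_T$, depending only on the data and on $T$ and nondecreasing in $T$, such that the following holds for any $N$ and any finite family $v=(v_1,\dots,v_N)$.
\begin{itemize}
\item[(i)] At every point $(t,\bx)$,
$$
\sum_{i=0}^N|u^i(t,\bx)-V(t,x_i,\bx)|^2\le C_T,\qquad\frac1N\sum_{i=0}^N|D_iu^i(t,\bx)|^2\le C_T .
$$
\item[(ii)] If $\sigma\in(0,1]$ satisfies $\int_\sigma^1ds/\psi_v(s)\ge C_TT$, then, for all $i,j$,
$$
|D_ju^i|\le C_T\Big(\one_{i=j}+\frac{v_j}\sigma\Big),\qquad
\|D_jV(t,\cdot,\bx)\|_{C^1}+|D_ju^j-D_xV(t,x_j,\bx)|\le C_T\frac{v_j}\sigma .
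$$
\end{itemize}
\end{Theorem}

\begin{proof}
In this proof, $C$ depends only on the data and on an upper bound for $T$.

\medskip
\noindent\emph{Step 1. Regularity of $V$ in $x$.} We claim that, for every integer $l\ge1$,
\begin{equation}\label{regV}
\sup_{t,\bx}\|V(t,\cdot,\bx)\|_{C^l}\le C_l ,
\end{equation}
with $C_l$ independent of $N$ and $v$. Let $\bX$ be the diffusion associated with $\cL$, starting from $\bx$ at time $t$. As $\cL$ does not involve $x$,
$$
V(t,\cdot,\bx)=\E\Big[e^{(T-t)\Delta_x}G(\cdot,\pi_{\bX_T})-\int_t^Te^{(r-t)\Delta_x}H\big(\cdot,D_xV(r,\cdot,\bX_r),\pi_{\bX_r}\big)dr\Big].
$$
We have $\|H(\cdot,D_xV,\pi)\|_{C^l}\le C(1+\|V\|_{C^{l+1}})$. For $l=0$ this follows from (A1). For $l\ge1$ it follows from (A2) once $\|V\|_{C^l}$ is bounded, because the derivatives of order $l+1$ enter linearly. So $f(t)=\sup_\bx\|V(t,\cdot,\bx)\|_{C^{l+1}}$ satisfies $f(t)\le C+C\int_t^T(r-t)^{-1/2}f(r)dr$. The singular Gronwall lemma and an induction on $l$ give \eqref{regV}.

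\medskip
\noindent\emph{Step 2. A bounded unknown in a Hilbert space.} For $0\le i\le N$, set
$$
e^i=u^i-V(t,x_i,\bx),\qquad q^i=D_xV(t,x_i,\bx),\qquad\zeta^i=D_iu^i-q^i=D_ie^i+(D_iV)(t,x_i,\bx).
$$
Here and below $D_iV$ is the derivative at fixed $x$. By \eqref{Nash} and \eqref{ghost},
\begin{align*}
\cL u^i&=H^i(x_i,q^i+\zeta^i,\pi_\bx)-\beta^i\cdot(q^i+\zeta^i),\\
\cL\big[V(t,x_i,\bx)\big]&=H(x_i,q^i,\pi_\bx)-\beta^i\cdot q^i+2(\dive_xD_iV)(t,x_i,\bx).
\end{align*}
Subtracting, we obtain
\begin{equation}\label{eqe}
\cL e^i=\Phi^i-2(\dive_xD_iV)(t,x_i,\bx),\qquad\Phi^i=h^i\cdot\zeta^i+(H^i-H)(x_i,q^i,\pi_\bx),
\end{equation}
where
$$
h^i=\int_0^1D_pH^i(x_i,q^i+\lambda\zeta^i,\pi_\bx)\,d\lambda-\beta^i,\qquad|h^i|\le C\min(1,|\zeta^i|).
$$
The last term of $\Phi^i$ vanishes for $i\ge1$. So does $e^i(T,\cdot)$, while $e^0(T,\bx)=(G^0-G)(x_0,\pi_\bx)$.

Fix an integer $\gamma>d/2+2$, so that the Sobolev space $W^{\gamma,2}(\T^d)$, with norm $\|\cdot\|_\gamma$, embeds in $C^2$. We regard
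$$
\Psi(t,\bx)=\big(V(t,\cdot,\bx),e^0(t,\bx),\dots,e^N(t,\bx)\big)
$$
as a map into the Hilbert space $W^{\gamma,2}(\T^d)\times\R^{N+1}$, with $\|\Psi\|^2=\|V\|_\gamma^2+\sum_i|e^i|^2$. Derivatives are measured in the Hilbert--Schmidt norm. We set
$$
A_1=\sum_{j=0}^N\|D_j\Psi\|,\qquad A_2=\Big(\sum_{j=0}^N\|D_j\Psi\|^2\Big)^{1/2},
$$
and denote by $a_1(t)$ and $a_2(t)$ their suprema over $[t,T]\times(\T^d)^{N+1}$. Note that
\begin{equation}\label{basic}
|\zeta^j|\le C\|D_j\Psi\|,\qquad\|\Psi(T,\bx)\|\le C,\qquad\|D_j\Psi(T,\bx)\|\le Cv_j .
\end{equation}
By \eqref{ghost}, \eqref{regV} and \eqref{eqe},
\begin{equation}\label{source}
\|\cL V\|_\gamma\le C,\qquad|\cL e^i|\le C\big(|D_ie^i|+\|D_iV\|_\gamma+\one_{i=0}\big).
\end{equation}
The point is that the bound on $\cL e^i$ involves derivatives in the direction $x_i$ only. Summing the squares therefore gives $\|\cL\Psi\|\le C(1+A_2)$, with no factor depending on $N$. Hence
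\begin{equation}\label{energy}
\cL\|\Psi\|^2=2A_2^2+2\langle\Psi,\cL\Psi\rangle\ge A_2^2-C(1+\|\Psi\|^2).
\end{equation}
By the maximum principle $\|\Psi\|\le C$. This is the first inequality in (i).

\medskip
\noindent\emph{Step 3. Smoothing.} We show that
\begin{equation}\label{a2}
a_2(t)^2\le C(1+a_1(t)).
\end{equation}
Let $\Delta=\sum_j\Delta_{x_j}$, and let $\bB=(B^0,\dots,B^N)$ be a Brownian motion starting from $0$. For a bounded map $f$ with values in a Hilbert space,
\begin{equation}\label{Bismut}
D_je^{\tau\Delta}f(\bx)=\frac1{\sqrt2\,\tau}\E\big[f(\bx+\sqrt2\bB_\tau)\otimes B^j_\tau\big].
\end{equation}
The coordinates of $\bB_\tau/\sqrt\tau$ are orthonormal, so Bessel's inequality gives $\sum_j\|D_je^{\tau\Delta}f\|^2\le\|f\|_\infty^2/(2\tau)$. On $[t,T]$ we have
$$
\|(\partial_t+\Delta)\Psi\|\le\|\cL\Psi\|+CA_1\le C(1+a_1(t)).
$$
Choose $\tau=(1+a_1(t))^{-1}$. If $t+\tau\le T$, Duhamel's formula on $[t,t+\tau]$ yields
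$$
A_2(t,\bx)\le C\tau^{-1/2}+C\tau^{1/2}(1+a_1(t))\le C(1+a_1(t))^{1/2}.
$$
If $t+\tau>T$, we use Duhamel's formula on $[t,T]$ and bound the first term by $a_2(T)\le C$. As $a_1$ is nonincreasing, \eqref{a2} follows.

\medskip
\noindent\emph{Step 4. Growth of the influence of one player.} Fix $k\in\{0,\dots,N\}$, and set $W=D_k\Psi$ and $\|DW\|^2=\sum_j\|D_jW\|^2$. Then
\begin{equation}\label{eqW}
\cL W=\sum_jD_k\beta^j\cdot D_j\Psi+D_k(\cL\Psi).
\end{equation}
From the definitions of $q^j$ and $\zeta^j$, from \eqref{regV} and from the Sobolev embedding,
$$
|D_kq^j|\le C(\one_{j=k}+\|W\|),\qquad|D_k\zeta^j|\le C(\one_{j=k}\|W\|+\|D_jW\|).
$$
Let $\Gamma_j=\one_{j=k}+v_k+\|W\|+\|D_jW\|$. By (A1) we have $|D_k\beta^j|+|D_kh^j|\le C\Gamma_j$. Since $|h^j|+|\zeta^j|\le C\|D_j\Psi\|$ and $\one_{k=0}\le v_k$, the product rule gives
$$
|D_k\Phi^j|\le C\|D_j\Psi\|\,\Gamma_j+C\one_{j=0}(v_k+\|W\|).
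$$
Moreover, because $\|D_k\Psi\|=\|W\|$,
$$
\sum_j\|D_j\Psi\|\,\Gamma_j\le\|W\|+A_1(v_k+\|W\|)+A_2\|DW\|.
$$
This controls the sum in \eqref{eqW} as well as $\sum_j|D_k\Phi^j|$. The derivative in $x_k$ of $(\dive_xD_jV)(t,x_j,\bx)$ is bounded by $C(\|D_jW\|+\one_{j=k}\|W\|)$, so its $\ell^2$ norm in $j$ is at most $C(\|DW\|+\|W\|)$. Finally, by (A2) and \eqref{regV},
$$
D_k(\cL V)=-\Delta_xD_kV+D_pH(x,D_xV,\pi_\bx)\cdot D_xD_kV+\mathcal R_0,\qquad\|\mathcal R_0\|_\gamma\le Cv_k .
$$
Collecting these terms, we find
$$
\cL W=\big(-\Delta_xD_kV+D_pH\cdot D_xD_kV,\,0,\dots,0\big)+\mathcal R,
$$
with
$$
\|\mathcal R\|\le C(1+A_1)(v_k+\|W\|)+C(1+A_2)\|DW\|.
$$
The scalar product of the first term with $W$ is at least $\|D_xD_kV\|_\gamma^2-C\|D_xD_kV\|_\gamma\|W\|\ge-C\|W\|^2$. By Young's inequality and \eqref{a2},
$$
\cL\|W\|^2\ge2\|DW\|^2-C\|W\|^2-2\|W\|\|\mathcal R\|\ge-C(1+a_1(t))\big(\|W\|^2+v_k^2\big).
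$$
The maximum principle and \eqref{basic} now provide a constant $\bar C$ such that
\begin{equation}\label{influence}
\|D_k\Psi(t,\bx)\|\le\frac{\bar Cv_k}{\varsigma(t)},\qquad\text{where }\ \varsigma(t)=\exp\Big(-\bar C\int_t^T(1+a_1(r))\,dr\Big).
\end{equation}

\medskip
\noindent\emph{Step 5. The differential inequality.} Let $n(t)=\psi_v(\varsigma(t))/\varsigma(t)=\sum_{k\ge1}\min(1,v_k/\varsigma(t))$, which lies in $[1,N]$. The set $I=\{0\}\cup\{k\ge1:v_k>\varsigma(t)\}$ has at most $2n(t)$ elements. We bound $A_1$ on $[t,T]$ by using the Cauchy--Schwarz inequality on $I$, and \eqref{influence} outside $I$. Since $\varsigma$ is increasing, this gives
$$
a_1(t)\le\sqrt{2n(t)}\,a_2(t)+\bar Cn(t).
$$
Together with \eqref{a2}, it implies $1+a_1(t)\le Cn(t)$. In particular $\sum_i|\zeta^i|^2\le Ca_2^2\le CN$, which completes the proof of (i). We also obtain $\varsigma'=\bar C(1+a_1)\varsigma\le C\psi_v(\varsigma)$ with $\varsigma(T)=1$, that is,
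$$
\int_{\varsigma(0)}^1\frac{ds}{\psi_v(s)}\le CT .
$$
If $C_T$ is chosen large enough, the assumption in (ii) forces $\varsigma(0)\ge\sigma$. As $D_ju^i=D_je^i+(D_jV)(t,x_i,\bx)+\one_{i=j}q^i$, statement (ii) follows from \eqref{influence}, \eqref{basic} and \eqref{regV}.
\end{proof}

\section{The mean field limit}

A state of the limit game is a point $z=((x_k)_{k\ge0},\nu)$ of the compact space $\mathcal Z=(\T^d)^\N\times\mathcal M_\theta$. Along an equilibrium we write $Z_t=((X^k_t)_{k\ge0},\nu_t)$. Given finite families $v^n\to w$, we denote by $u^{n,i}$ ($i\ge0$) and $V^n$ the corresponding solutions of \eqref{Nash} and \eqref{ghost}. For configurations $\bx^n\in(\T^d)^\N$, we write $\bx^n\to z$ if
$$
x^n_k\to x_k\ \text{ for all }k\ge0,\qquad\sum_{k\ge1}v^n_k\delta_{x^n_k}\to\sum_{k\ge1}w_k\delta_{x_k}+\nu .
$$

\begin{Theorem}\label{theo.main}
Assume {\rm (A1)--(A3)} and $\cT(w)>C_TT$, where $C_T$ is the constant of Theorem \ref{theo.est}. In particular, $T$ is arbitrary if $\cT(w)=+\infty$.
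\begin{itemize}
\item[(i)] For every initial condition there is a Nash equilibrium. The law of $(X^i,\alpha^i)_{i\in\Z}$ is the same for all equilibria with this initial condition.
\item[(ii)] There are continuous functions $U^i(t,z)$, $i\ge0$, and $U(t,x,z)$, whose derivatives $D_iU^i$ and $D_xU$ exist and are continuous for $t<T$, such that every equilibrium satisfies, $dt\otimes d\P$-a.e.,
\begin{align*}
\alpha^i_t&=-D_pH^i\big(X^i_t,D_iU^i(t,Z_t),\pi_t\big)&&\text{if }i\ge0,\\
\alpha^i_t&=-D_pH\big(X^i_t,D_xU(t,X^i_t,Z_t),\pi_t\big)&&\text{if }i<0.
\end{align*}
The corresponding costs are $U^i(t_0,Z_{t_0})$ and $U(t_0,x_i,Z_{t_0})$.
\item[(iii)] Let $v^n\to w$ be finite families, and let $\bx^n\to z$ and $t_n\to t$. Then
$$
u^{n,i}(t_n,\bx^n)\to U^i(t,z),\qquad V^n(t_n,x,\bx^n)\to U(t,x,z).
$$
The equilibrium trajectories and the flow of measures of the $n$-th game, started from $(t_0,\bx^n)$, converge in law to $((X^i)_{i\ge0},m)$, started from $(t_0,z)$.
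\item[(iv)] If moreover $\theta=0$, there is a constant $C$, depending on the data, $T$ and $w$, such that, for $n$ large,
$$
\sup_{i\ge0}\,\sup_{t,\bx}\big|u^{n,i}(t,\bx)-U^i(t,(\bx,0))\big|\le C\sum_{k\ge1}|v^n_k-w_k| .
$$
\end{itemize}
\end{Theorem}

\begin{proof}
Fix $\sigma>0$ such that $\int_\sigma^1ds/\psi_w(s)>C_TT$. By \eqref{psiconv}, Theorem \ref{theo.est}(ii) applies with this $\sigma$ to all but finitely many terms of any sequence $v^n\to w$. From now on $C$ may depend on $\sigma$. We use the following stability estimate, which is proved at the end of the section.

\begin{Lemma}\label{lem.stab}
Let $(u^i)_{0\le i\le N}$ solve \eqref{Nash}, with $|D_ju^i|\le\Lambda(\one_{i=j}+v_j)$ for all $i,j$. Let $dX^i_t=\alpha^i_tdt+\sqrt2dB^i_t$ for $0\le i\le N$, and assume that \eqref{BSDE} holds for these indices, with some progressive process $(\pi_t)$ in $\Pi$. Set $\ep_t={\bf d}(\pi_t,\pi_{\bX_t})$. Then, for each $i$,
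$$
\E\big|Y^i_{t_0}-u^i(t_0,\bX_{t_0})\big|^2+\E\int_{t_0}^T\big|P^i_t-D_iu^i(t,\bX_t)\big|^2dt\le C\,\E\Big[\ep_T^2+\int_{t_0}^T\ep_t^2\,dt\Big],
$$
where $C$ depends only on $\Lambda$, $T$ and the data.
\end{Lemma}

\noindent\emph{Step 1. Uniqueness.} Consider the \emph{reference game} with players $-N\le i\le N$, in which player $k\in\{1,\dots,N\}$ has size $w_k$ and each of the players $-1,\dots,-N$ has size $R_N/N$. After relabelling $-j$ as $N+j$, these sizes converge to $w$. We denote by $\bar u^{N,i}$, $\bar V^N$ and $\bar\pi^N_\bx$ the objects attached to this game, and set
$$
a^{N,i}=-D_pH^i\big(x_i,D_i\bar u^{N,i},\bar\pi^N_\bx\big),\qquad b^{N,i}=-D_pH\big(x_i,D_x\bar V^N(t,x_i,\bx),\bar\pi^N_\bx\big).
$$
Take any equilibrium of the limit game starting from $(t_0,\bx)$. As $R_N\to\theta$, property 1 of Definition \ref{def.eq} shows that $\bar\pi^N_{\bX_t}\to\pi_t$ in probability for each $t$. By Proposition \ref{prop.verif} and Lemma \ref{lem.stab}, for every $i\in\Z$,
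\begin{equation}\label{refconv}
\bar u^{N,i}(t_0,\bx)\to Y^i_{t_0}\ \text{ in }L^2(\P),\qquad a^{N,i}(t,\bX_t)\to\alpha^i_t\ \text{ in }L^2(dt\otimes d\P).
\end{equation}
So $Y^i_{t_0}$ is deterministic and does not depend on the equilibrium.

Given two equilibria, choose a subsequence along which the second convergence in \eqref{refconv} holds a.e., for all $i$ and for both of them. Along this subsequence define, componentwise, the Borel maps $a^i=\limsup a^{N,i}$ and $b^i=\limsup b^{N,i}$ on $[0,T]\times(\T^d)^\Z$. Then $\alpha^i_t=a^i(t,\bX_t)$ a.e.\ in both equilibria. With $\xi^i=a^i-b^i$, Theorem \ref{theo.est}(ii) and \eqref{regV} give
$$
|\xi^i|\le Cw_i,\qquad|b^i(t,\bx)-b^i(t,\bx')|\le C\sup_{j\in\Z}|x_j-x_j'| .
$$
In particular $\sum_i|\xi^i|^2$ is bounded. By Girsanov's theorem, the processes $\tilde B^i=B^i+2^{-1/2}\int\xi^i(t,\bX_t)dt$ are independent Brownian motions under an equivalent probability $\mathbb Q$, and
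$$
X^i_t=x_i+\int_{t_0}^tb^i(r,\bX_r)\,dr+\sqrt2\tilde B^i_t,\qquad i\in\Z .
$$
Picard iteration for the supremum distance shows that $\bX$ is a measurable function of $(\tilde B^i)_{i\in\Z}$. So is $d\P/d\mathbb Q$, which is the stochastic exponential of $2^{-1/2}\sum_i\int\xi^i(t,\bX_t)\cdot d\tilde B^i_t$. These functions are the same for the two equilibria, which therefore have the same law.

\medskip
\noindent\emph{Step 2. Compactness.} Let $v^n\to w$, $\bx^n\to z=((x_k),\nu)$ and $t_0<T$. Let $(x_{-j})_{j\ge1}$ be any sequence with $\frac\theta J\sum_{j\le J}\delta_{x_{-j}}\to\nu$. We add to the $n$-th game the players $i<0$, with size zero and initial positions $x_i$. Let $\bX^n=(X^{n,i})_{i\in\Z}$ be its equilibrium trajectories, and set
$$
m^n_t=\sum_{k\ge1}v^n_k\delta_{X^{n,k}_t},\qquad Y^{n,i}_t=u^{n,i}(t,\bX^n_t),\qquad P^{n,i}_t=D_iu^{n,i}(t,\bX^n_t).
$$
By Theorem \ref{theo.est}, \eqref{regV} and \eqref{Nash}, the functions $u^{n,i}$, $\sum_j|D_ju^{n,i}|$ and $(\partial_t+\Delta)u^{n,i}$ are uniformly bounded. Given two points $(t,{\bf y})$ and $(t',{\bf y}')$, let $\delta=|t-t'|^{1/2}+|y_i-y_i'|+\sum_{j\ge0}v^n_j|y_j-y_j'|$. Duhamel's formula gives
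\begin{equation}\label{holder}
|u^{n,i}(t,{\bf y})-u^{n,i}(t',{\bf y}')|\le C\delta .
\end{equation}
It also gives $|D_iu^{n,i}(t)-D_ie^{\tau\Delta}u^{n,i}(t+\tau)|\le C\sqrt\tau$. Using \eqref{Bismut} and \eqref{holder} with $\tau=\delta$, we get
\begin{equation}\label{holder2}
|D_iu^{n,i}(t,{\bf y})-D_iu^{n,i}(t',{\bf y}')|\le C\sqrt\delta\qquad\text{if }\delta\le T-\max(t,t').
\end{equation}
The drifts are bounded, so along the trajectories $\E[\delta^p]\le C_p|t-t'|^{p/2}$ for all $p\ge1$. By Kolmogorov's criterion the laws of $\big(m^n,(X^{n,i},B^i,Y^{n,i},P^{n,i})_{i\in\Z}\big)$ are tight. The topology is that of uniform convergence for each component, except for the bounded processes $P^{n,i}$, for which it is that of locally uniform convergence on $[t_0,T)$.

Let $\big(m,(X^i,B^i,Y^i,P^i)_{i\in\Z}\big)$ be a limit point, endowed with the usual augmentation of its natural filtration. Set $\pi_t=(X^0_t,m_t)$, and define $\alpha^i$ and $M^i$ by the third and first lines of \eqref{BSDE}. The equation for $X^i$ passes to the limit. The processes
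$$
B^i_t,\qquad B^i_t\otimes B^j_t-\one_{i=j}(t-t_0)I_d,\qquad M^i_t,\qquad M^i_tB^i_t-\sqrt2\int_{t_0}^tP^i_r\,dr
$$
are continuous nonanticipative functionals of the paths. In the $n$-th game they are martingales, bounded in $L^2$ uniformly in $n$. Hence they are martingales in the limit. It follows that the $B^i$ are independent Brownian motions of the filtration and that \eqref{BSDE} holds for all $i$.

\medskip
\noindent\emph{Step 3. Identification of the continuum.} We now check property 1 of Definition \ref{def.eq}. Fix $K,J\ge1$, let $\epsilon=J^{-1}+\sup_{k>K}v^n_k$, and consider
$$
\eta_t=m^n_t-\sum_{k=1}^Kv^n_k\delta_{X^{n,k}_t}-\frac\theta J\sum_{j=1}^J\delta_{X^{n,-j}_t}=:\sum_{i\neq0}c_i\delta_{X^{n,i}_t}.
$$
By Theorem \ref{theo.est}(ii), the drift of $X^{n,i}$ for $i\neq0$ is $b_t(X^{n,i}_t)+O(v^n_i)$, where
$$
b_t(x)=-D_pH\big(x,D_xV^n(t,x,\bX^n_t),\pi_{\bX^n_t}\big).
$$
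This random vector field is bounded in $C^\gamma$ by \eqref{regV}, so multiplication by $b_t$ is bounded on $W^{-\gamma,2}(\T^d)$. The map $x\mapsto\delta_x$ is $C^2$ with values in this space, and $\sum_ic_i^2+\sum_i|c_i|v^n_i\le2\epsilon$. It\^o's formula yields
$$
\frac d{dt}\E\|\eta_t\|_{-\gamma}^2\le\E\Big[-2\|D\eta_t\|_{-\gamma}^2+2\|D\eta_t\|_{-\gamma}\|b_t\eta_t\|_{-\gamma}\Big]+C\epsilon\le C\,\E\|\eta_t\|_{-\gamma}^2+C\epsilon .
$$
We apply Gronwall's lemma, and let $n\to\infty$ and then $K\to\infty$. With $\nu_t:=m_t-\sum_{k\ge1}w_k\delta_{X^k_t}$, we obtain
$$
\E\Big\|\nu_t-\frac\theta J\sum_{j=1}^J\delta_{X^{-j}_t}\Big\|_{-\gamma}^2\le C\Big\|\nu-\frac\theta J\sum_{j=1}^J\delta_{x_{-j}}\Big\|_{-\gamma}^2+\frac CJ ,
$$
and the right-hand side tends to $0$ as $J\to\infty$. By Proposition \ref{prop.verif}, every limit point is a Nash equilibrium. The reference games provide a sequence $(v^n,\bx^n)$ for any initial condition, so (i) is proved.

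\medskip
\noindent\emph{Step 4. Conclusion.} By Step 1, all the limit points in Step 2 have the same law of trajectories and the same values $Y^i_{t_0}$. So the trajectories converge in law, and $u^{n,i}(t_0,\bx^n)$ converges to a number $U^i(t_0,z)$ which does not depend on the sequence $(v^n,\bx^n)$. Choosing $x_{-1}=x$, we get in the same way $V^n(t_0,x,\bx^n)\to U(t_0,x,z)$. The convergence at time $T$ is clear, and \eqref{holder} allows the time to vary with $n$. This proves (iii).

Convergence holds along every approximating sequence, and every $z$ is a limit of configurations of the reference games. A diagonal argument then shows that $U^i$ and $U$ are continuous. For $t<T$, the functions obtained from $u^{n,i}(t_n,\bx^n)$ by letting the $i$-th coordinate vary converge pointwise, and their gradients are equicontinuous by \eqref{holder2}. Hence $D_iU^i$ exists and $D_iu^{n,i}(t_n,\bx^n)\to D_iU^i(t,z)$. As before, $D_iU^i$ is continuous. The same holds for $D_xV^n$ and $D_xU$.

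We apply this to the reference games at the random configuration $\bX_t$ of an arbitrary equilibrium. For $i\ge0$ we get $D_i\bar u^{N,i}(t,\bX_t)\to D_iU^i(t,Z_t)$ in probability. For $i<0$ the limit is $D_xU(t,X^i_t,Z_t)$, because $|D_i\bar u^{N,i}-D_x\bar V^N(t,x_i,\bx)|\le C/N$. With \eqref{refconv}, this proves (ii).

Finally, let $\theta=0$. We apply Lemma \ref{lem.stab} to $u^n$ and to the equilibrium of the limit game starting from $(t,\bx)$. Then $\ep_r\le C\sum_k|v^n_k-w_k|$ for all $r$, and (iv) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.stab}]
This is the energy computation of \cite{CDLL,CCP1}, with each player weighted by its size. Let $\delta^i_t=Y^i_t-u^i(t,\bX_t)$ and $\rho^i_t=|P^i_t-D_iu^i(t,\bX_t)|$. By \eqref{Nash}, \eqref{BSDE} and It\^o's formula, the drift of $\delta^i$ is
$$
H^i(X^i_t,P^i_t,\pi_t)-H^i(X^i_t,D_iu^i,\pi_{\bX_t})+\alpha^i_t\cdot(P^i_t-D_iu^i)-\sum_{j\neq i}(\alpha^j_t+\beta^j)\cdot D_ju^i .
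$$
Since $D_iu^i$ is bounded and $|\alpha^j_t+\beta^j|\le C(\rho^j_t+\ep_t)$, this drift is bounded by $C(\rho^i_t+\ep_t+\sum_jv_j\rho^j_t)$. The martingale part of $\delta^i$ has bracket $\sqrt2(P^i_t-D_iu^i)dt$ with $B^i$, so its own predictable bracket is at least $2(\rho^i_t)^2dt$. Also $|\delta^i_T|\le C\ep_T$. Let $\mathcal E=\E[\ep_T^2+\int_{t_0}^T\ep_t^2dt]$. Expanding $|\delta^i|^2$ and using Young's inequality, we find
\begin{equation}\label{stabi}
\E|\delta^i_t|^2+\E\int_t^T(\rho^i_r)^2dr\le C\mathcal E+C\int_t^T\E|\delta^i_r|^2dr+\frac14\sum_{j=0}^Nv_j\,\E\int_t^T(\rho^j_r)^2dr .
\end{equation}
We multiply by $v_i$ and sum over $i$. As $\sum_{i\ge0}v_i=2$, the last term is absorbed by the left-hand side, and Gronwall's lemma gives $\sum_jv_j\E\int_{t_0}^T(\rho^j_r)^2dr\le C\mathcal E$. We insert this bound in \eqref{stabi} and apply Gronwall's lemma once more.
\end{proof}

We can now make precise the sense in which small atoms are a small perturbation of a continuum. In the equilibrium of Theorem \ref{theo.main}, for every smooth $\varphi$,
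$$
\E\Big|\int\varphi\,d(m_t-m_{t_0})-\int_{t_0}^t\!\!\int\big(\Delta\varphi-D_pH(x,D_xU(r,x,Z_r),\pi_r)\cdot D\varphi\big)\,dm_r\,dr\Big|^2\le C\|D\varphi\|_\infty^2\sum_{k\ge1}w_k^2,
$$
with $C$ \emph{independent of $w$}. Indeed, in a finite game the quantity inside the modulus is $\sum_{k\ge1}v_k\int D\varphi(X^k_r)\cdot(\sqrt2dB^k_r+O(|\zeta^k|)dr)$, and $\E\int\sum_k|\zeta^k|^2dr\le C$ by \eqref{basic} and \eqref{energy}. The inequality passes to the limit by Step 4. So the Fokker--Planck equation of the usual major--minor model holds up to an error of order $(\sum_kw_k^2)^{1/2}$. For geometric sizes of ratio $q$, this is at most $\sqrt{1-q}$.

\section{Optimality of the condition in a two-state game}

In this section the diffusions are replaced by controlled jumps. Players $1,\dots,N$, of sizes $v_1,\dots,v_N$, are either in or out. Let $S$ be the set of those who are out, and $v(S)=\sum_{k\in S}v_k$. A player who is in chooses an exit rate $a\ge0$ and pays $v(S)+a^2/2$ per unit of time. A player who is out stays out and pays nothing. If $\tau$ is the remaining time, the Nash system reads, for $i\notin S$,
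\begin{equation}\label{run}
\partial_\tau u^i(S)=v(S)-\frac12u^i(S)^2+\sum_{j\notin S\cup\{i\}}u^j(S)\,\nabla_ju^i(S),\qquad u^i(0,S)=0,
\end{equation}
where $\nabla_jf(S)=f(S\cup\{j\})-f(S)$. The optimal rate is the positive part of $u^i$. We have omitted the positive parts because $0\le u^i\le\sqrt2$ by the maximum principle. Adding players of size zero, we define $u^i(\tau,S)$ for all $i\ge1$ and all sets $S$ of positive integers with $i\notin S$. Note that $u^i(\tau,\emptyset)=0$.

\begin{Theorem}\label{theo.two}
Let $v^n\to w$ be finite families, and let $u^n$ be the corresponding solutions of \eqref{run}.
\begin{itemize}
\item[(i)] If $\cT(w)=+\infty$, then, for every $T$, the functions $u^{n,i}(\tau,S)$ converge uniformly in $i$, $S$ and $\tau\le T$. Their limits satisfy $|U^i(\tau,S)-U^i(\tau,S')|\le Cw(S\triangle S')$.
\item[(ii)] If $\cT(w)<+\infty$, there are $\kappa_*,T_*>0$ and sets $S_n$, with $\min S_n\to\infty$ and $v^n(S_n)\to0$, such that $u^{n,i}(\tau,S_n)\ge\kappa_*$ for all large $n$, all $\tau\ge T_*$ and all $i\notin S_n$.
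\end{itemize}
\end{Theorem}

In case (ii), the configurations $S_n$ and $\emptyset$ approach the same state of the limit game, but their values remain apart. So the analogue of Theorem \ref{theo.main}(iii) fails.

\begin{proof}
(i) Fix a finite family $v$. For $k\notin S\cup\{i\}$, equation \eqref{run} gives
\begin{align*}
\partial_\tau\nabla_ku^i(S)={}&v_k-\Big(\frac{u^i(S)+u^i(S\cup\{k\})}2+u^k(S)\Big)\nabla_ku^i(S)\\
&+\sum_{j\notin S\cup\{i,k\}}\Big(u^j(S\cup\{k\})\,\nabla_j\nabla_ku^i(S)+\nabla_ku^j(S)\,\nabla_ju^i(S)\Big).
\end{align*}
Let $d_k=\max_{i,S}|\nabla_ku^i(S)|$ and $A=\sum_kd_k$. Evaluating at an extremum, we get $d_k'\le v_k+Ad_k$. Hence $d_k\le\min(\sqrt2,v_k/\varsigma)$, where $\varsigma(\tau)=\exp(-\int_0^\tau(1+A))$. It follows that $1+A\le3\psi_v(\varsigma)/\varsigma$, and so $\int_{\varsigma(T)}^1ds/\psi_v(s)\le3T$. By \eqref{psiconv}, we obtain $d_k\le Cv_k$ on $[0,T]$ for $v=v^n$ and $n$ large.

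If $\tilde u$ is the solution for another family $\tilde v$, the same argument shows that $d=\max_{i,S}|u^i(S)-\tilde u^i(S)|$ satisfies $d'\le\sum_k|v_k-\tilde v_k|+Ad$. Since $\cT(w)=+\infty$, we have $\theta=0$, and so $v^n\to w$ in $\ell^1$. Thus $(u^n)$ is a Cauchy sequence, and (i) follows.

\medskip
(ii) We use a comparison principle. Let $\ell\in(0,+\infty]$, and let $\phi(\tau,s)\ge0$ be locally Lipschitz in $\tau\ge\tau_0$ and nondecreasing in $s$. Assume that $\phi(\tau,v(S))$ is a subsolution of \eqref{run} when $v(S)<\ell$, and that it lies below $u^i(\tau,S)$ when $\tau=\tau_0$ or $v(S)\ge\ell$. Then it lies below $u^i(\tau,S)$ everywhere. Indeed, at a pair $(i,S)$ where $\phi-u^i$ reaches a positive maximum $\mu$,
$$
\partial_\tau(\phi-u^i)\le\sum_j(\phi-u^j)\nabla_j\phi+\sum_ju^j\nabla_j(\phi-u^i)\le\mu\sum_j\nabla_j\phi,
$$
and Gronwall's lemma applies.

We say that ${\rm P}(\kappa,\ell,\tau_0)$ holds if
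$$
u^i(\tau,S)\ge\kappa\min\big(1,v(S)/\ell\big)\qquad\text{for all }\tau\ge\tau_0,\ S\text{ and }i\notin S.
$$
The subsolution $\phi=s\min(\tau/2,1)$ shows that ${\rm P}(\ell,\ell,2)$ holds for every $\ell\in(0,1]$. We claim that, if $K\ge2$, $\psi_v(\ell)\ge(K+2)\ell$ and $0<\ell'\le\ell$, then
\begin{equation}\label{stage}
{\rm P}(\kappa,\ell,\tau_0)\quad\Longrightarrow\quad{\rm P}\Big(\big(1-\tfrac1K\big)^2\kappa,\ \ell',\ \tau_0+\frac2{\kappa K}\log\frac{K\ell}{\ell'}\Big).
\end{equation}
To prove this, set $y=s/\ell$ and $E=e^{\kappa K(\tau-\tau_0)/2}$. Let $g=Ey/(Ey+1-y)$ for $y\le1$ and $g=1$ for $y\ge1$, and define
$$
\phi(\tau,s)=\kappa\Big[\big(1-\tfrac1K\big)g+\tfrac1K\min\big(1,\tfrac y2\big)\Big].
$$
This function is concave and nondecreasing in $s$, is at most $\kappa$, and satisfies $\phi(\tau_0,s)\le\kappa\min(1,y)$. Suppose that $s=v(S)<\ell$. Then $\sum_{j\notin S\cup\{i\}}\min(1,v_j/\ell)\ge\psi_v(\ell)/\ell-2\ge K$. By concavity,
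$$
\sum_{j\notin S\cup\{i\}}\nabla_j\phi\ge K\big(\phi(\tau,s+\ell)-\phi(\tau,s)\big)=\kappa(K-1)(1-g)+\frac\kappa2 .
$$
Since $\kappa(1-\frac1K)g\le\phi\le\kappa$, the right-hand side of \eqref{run}, evaluated on $\phi$, is at least
$$
\kappa^2(K-1)\big(1-\tfrac1K\big)g(1-g)\ge\frac{\kappa^2K}2\big(1-\tfrac1K\big)g(1-g)=\partial_\tau\phi .
$$
By comparison, $u^i\ge\phi$. As soon as $E\ge K\ell/\ell'$, we have $g\ge1-\frac1K$ at $s=\ell'$, and concavity gives \eqref{stage}.

As $\cT(w)$ is finite, $\psi_w(s)/s\to\infty$ when $s\to0$. For $p\ge1$, choose $\ell_p$ with $\psi_w(\ell_p)=(2^p+3)\ell_p$. Then $\ell_p\downarrow0$ and $\psi_w(s)\le2^{p+2}s$ on $[\ell_{p+1},\ell_p]$, so that $\sum_p2^{-p}\log(\ell_p/\ell_{p+1})\le4\cT(w)$. Therefore
$$
\kappa_*=\ell_1\prod_{p\ge1}(1-2^{-p})^2>0,\qquad T_*=2+\frac2{\kappa_*}\sum_{p\ge1}2^{-p}\log\frac{2^p\ell_p}{\ell_{p+1}}<+\infty .
$$
Fix $\bar p$. By \eqref{psiconv}, for $n$ large we can apply \eqref{stage} to $v^n$ with $(K,\ell,\ell')=(2^p,\ell_p,\ell_{p+1})$, successively for $p=1,\dots,\bar p$. This gives ${\rm P}(\kappa_*,\ell_{\bar p+1},T_*)$. So, for each $\epsilon>0$ and $n$ large, $u^{n,i}(\tau,S)\ge\kappa_*$ whenever $\tau\ge T_*$ and $v^n(S)\ge\epsilon$.

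It remains to choose $S_n$. Since $\cT(w)<+\infty$, we have $R_J>0$ for all $J$. Let $\epsilon_J=\min(R_J/2,1/J)$. For $n$ large there is a set $S\subset\{k>J\}$ with $\epsilon_J\le v^n(S)\le\epsilon_J+\sup_{k>J}v^n_k$. We conclude by letting $J$ tend to infinity slowly enough with $n$.
\end{proof}

\end{document}
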